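\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Proof of a Corrected Turnpike Theorem\\
for a Mean-Field Game of Networks Security}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Katsikas and Kolokoltsov state a turnpike theorem for a mean-field game on a
two-dimensional array of states, in the main order in a small discount $\delta$,
with interaction of strength $\delta^2$. As printed, the theorem is false: its
control forbids all switching, so a general population cannot reach the
stationary distribution. We change the control only at the states which this
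distribution leaves empty, and derive the corrected theorem from one mixing
estimate. It covers every horizon, every initial distribution and every terminal
payoff independent of $\delta$, assuming detailed balance with positive rates
and a unique best strategy. If in addition the switching fees are large enough,
then for small $\delta$ every exact equilibrium has the same turnpike.
\end{abstract}

\section{Introduction}

Owners of computers under attack, like officials under inspection, can choose
how to behave, but their degree of infection or their rank is decided by a
principal and by their peers. For a large population of such agents one would
like to know whether a long game spends most of its time near a stationary
solution. A stationary solution with this property is called a turnpike.

Mean-field games (MFG) go back to \cite{LL} and \cite{HMC}; for finite state
spaces see \cite{GMS}. The pressure of a principal was modelled by \cite{K}, and
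botnet defence by \cite{KB}. Turnpike theorems for diffusive games with locally
uniformly convex Hamiltonians can be found in \cite{P} and \cite{CP}. Closest to
us are \cite{KM}, who treat two hierarchy levels by an invariant cone argument,
and \cite{KK}, who apply that argument to any number of levels, with fees for
changing strategy. We refer to the arXiv text of the last paper as KK.

In the stationary solution of KK, everybody uses the strategy $b$ with the
largest average reward. Their Theorem 1 asserts, in the main order in the
discount $\delta$, that for any initial distribution and any terminal payoff in
a certain cone, the time-dependent problem has a unique solution with the
stationary control $u=0$, and that the stationary solution is its turnpike.
\emph{This statement is false as printed.} Under $u=0$ nobody changes strategy,
so agents who start outside $b$ never reach it.

We make one change in the conclusion. The control remains stationary, and remains
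zero on $b$, but agents outside $b$ now move to $b$. This is the control used by
\cite{KM}. With it, Theorem \ref{main} gives existence, uniqueness, consistency
in the main order and both turnpike estimates, for all horizons and initial
distributions. Four hypotheses of KK are not needed: equal numbers of levels and
strategies, non-zero average rewards, ordered rates, and the cone condition. For
consistency we take the terminal payoff, like the other data, to be independent
of $\delta$; an example shows that payoffs of order $1/\delta$ cannot be allowed
in general.

The proof rests on one observation. The population and a single agent obey the
same linear equation, and a payoff is an integral against the law of an agent. A
single estimate for that equation therefore handles both the forward and the
backward problem. The estimate is a standard spectral gap perturbation bound
(compare \citealp{M}), which we prove in a few lines. It replaces the
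perturbation series, the eigenvalue computation and the cone argument of KK, and
none of their results is used.

Section \ref{model} sets up the game. Section \ref{stat} proves the mixing
estimate. Section \ref{time} deduces Theorem \ref{main}, and then adds two
supplements on which it does not depend: what remains true for $u=0$, and a
turnpike for exact equilibria under large fees. Section \ref{disc} concludes.

\section{Formal Model}\label{model}

An agent has a state $(i,j)$, with hierarchy level $i\in H=\{1,\dots,n\}$ and
strategy $j\in B=\{1,\dots,m\}$. We call $H\times\{j\}$ \emph{column} $j$. The
population is a probability vector $x=(x_{ij})$ with columns
$x_j\in\mathbb R^n$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean
product and norm, and $\|\cdot\|$ for the maximum norm.

As in Theorem 1 of KK, the discount is $\delta\in(0,1]$ and binary interaction
has strength $\delta^2$. An agent is moved from $(i,j)$ to $(i\pm1,j)$ at rate
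\[
a^\pm_{ij}(x)=q^\pm_{ij}+\delta^2\sum_{k}q^{\pm k}_{ij}x_{ik},
\]
where the coefficients are non-negative, and vanish for moves out of $H$. Let
$Q_j(x)=A_j+\delta^2E_j(x)$ be the matrix of the forward equation for these
moves. Thus $A_j$ has the entry $q^\pm_{ij}$ at position $(i\pm1,i)$, $E_j(x)$
has the entry $\sum_kq^{\pm k}_{ij}x_{ik}$ there, and both are tridiagonal with
zero column sums. With rewards $w_{ij}$ and downgrading fines $f^H_i$, the income
per unit of time and its value without interaction are
\[
r_{ij}(x)=w_{ij}-a^-_{ij}(x)f^H_i,\qquad \tilde w_{ij}=w_{ij}-q^-_{ij}f^H_i .
\]

A decision to switch from column $j$ to column $k$ is executed at rate
$\lambda>0$, for a fee $f_{jk}\ge0$. Put $f_{jj}=0$ and $F=\max f_{jk}$. A
control consists of measurable functions $u_{ij\to ik}(s)\ge0$, $k\ne j$, whose
sum over $k$ is at most $1$. It is \emph{pure} if its values are $0$ or $1$;
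mixed controls are needed only in Theorem \ref{exact}. Given $x(t)$ and $g(T)$,
the distribution and the payoffs under a common control $u$ satisfy on $[t,T]$
\begin{align}
\dot x_{ij}&=(Q_j(x)x_j)_i
 +\lambda\sum_{k\ne j}(u_{ik\to ij}x_{ik}-u_{ij\to ik}x_{ij}),\label{fw}\\
\delta g_{ij}-\dot g_{ij}&=(Q_j(x)^\top g_j)_i+r_{ij}(x)
 +\lambda\sum_{k\ne j}u_{ij\to ik}\Gamma_{ijk},\label{bw}
\end{align}
where $\Gamma_{ijk}=g_{ik}-g_{ij}-f_{jk}$ is the gain from a switch. Define the
\emph{defect}
\[
d_{ij}=\max_{k\in B}\Gamma_{ijk}-\sum_{k\ne j}u_{ij\to ik}\Gamma_{ijk}\ \ge\ 0 .
\]
If $d=0$ at almost all times, then \eqref{bw} is the Hamilton--Jacobi--Bellman
(HJB) equation, and $(x,g,u)$ is an \emph{exact} solution of the MFG consistency
problem. Payoffs in a long game have order $1/\delta$. Accordingly, the solution
is \emph{consistent in the main order} if $\delta d\to0$ as $\delta\to0$,
uniformly in time, horizon and initial distribution. For $u=0$ this is the
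inequality $g^0_{ik}\le g^0_{ij}$ between the coefficients of $\delta^{-1}$,
which is what the proof in KK sets out to check.

Now fix any continuous path $x$ of probability vectors and any control $u$. By a
\emph{law} we mean a path $p$ of probability vectors solving the linear equation
obtained from \eqref{fw} by writing $p$ for $x$ everywhere except inside
$Q_j(x)$. It describes one agent in the environment $x$. If $x$ solves
\eqref{fw}, then $x$ is itself a law. Let $g$ solve \eqref{bw} and differentiate
$e^{-\delta\sigma}(p(\sigma),g(\sigma))$. All terms containing $g$ cancel, so
\begin{equation}\label{pay}
\begin{split}
(p(s),g(s))={}&\int_s^Te^{-\delta(\sigma-s)}\sum_{i,j}p_{ij}
 \Bigl(r_{ij}(x)-\lambda\sum_{k\ne j}u_{ij\to ik}f_{jk}\Bigr)d\sigma\\
&+e^{-\delta(T-s)}(p(T),g(T)).
\end{split}
\end{equation}

\section{Stationary Problem}\label{stat}

Let $\pi^j$ be the uniform distribution on column $j$, and let
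$\bar w_j=(\pi^j,\tilde w)=\frac1n\sum_i\tilde w_{ij}$. We keep Assumptions 1 and
4 of KK.

\begin{assumption}\label{A1}
Detailed balance holds with positive rates: $q^+_{ij}=q^-_{i+1,j}>0$ for all
$i<n$ and $j\in B$.
\end{assumption}

\begin{assumption}\label{A2}
Some $b\in B$ satisfies $\bar w_b>\bar w_j$ for all $j\ne b$.
\end{assumption}

The stationary solution of KK (their Proposition 4) is
\[
x^*=\pi^b,\qquad g^*=\bar w_b/\delta ,
\]
and we take these formulas as the definition of the turnpike.

We study its stability directly. By Assumption \ref{A1}, $A_j$ is symmetric,
annihilates constant vectors, and satisfies
\[
(y,A_jy)=-\sum_{i<n}q^+_{ij}(y_{i+1}-y_i)^2 .
\]
Hence it is negative definite on the invariant subspace of vectors with zero sum.
Choose $\gamma\in(0,\lambda]$ such that $|e^{\tau A_j}y|\le e^{-\gamma\tau}|y|$
on this subspace, for all $j$ and $\tau\ge0$. Choose $c$ such that
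$|E_j(x)y|\le c$ and $\|r(x)-\tilde w\|\le c\delta^2$ for all $j$ and all
probability vectors $x$, $y$. Neither constant depends on $\delta$ or on the
switching fees, and one choice serves for all $\lambda\ge1$.

Suppose that $u$ \emph{vanishes on column} $j$, that is, $u_{ij\to ik}=0$ for all
$i,k$. Let $p$ be a law and $\rho$ its mass outside this column. If $\rho(s)=0$,
then $p$ stays in the column. The vector $y=p_j-(1/n,\dots,1/n)$ has zero sum,
$|y(s)|\le1$, and
\[
\dot y=A_jy+\delta^2E_j(x)p_j .
\]
The last term has zero sum and norm at most $c\delta^2$. Variation of constants
gives $|y(\sigma)|\le e^{-\gamma(\sigma-s)}+c\delta^2/\gamma$. By linearity, a
general law is a mixture of such a law, with weight $1-\rho(s)$, and another law,
with weight $\rho(s)$. Since two probability vectors are at distance at most $2$,
we have proved the mixing estimate.

\begin{lemma}\label{mix}
Under Assumption \ref{A1}, in any environment $x$ and for any control vanishing
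on column $j$, every law satisfies
\[
|p(\sigma)-\pi^j|\le e^{-\gamma(\sigma-s)}+c\delta^2/\gamma+2\rho(s),
\qquad s\le\sigma ,
\]
where $\rho$ is its mass outside column $j$.
\end{lemma}

\section{Time-dependent Problem}\label{time}

We first show that a correction is necessary. Take $n=m=2$, no binary interaction
and no fines. Let all pressure rates and both fees equal $1$, and let
\begin{equation}\label{ex}
w_{i1}=2,\qquad w_{i2}=1,\qquad g(T)=0,\qquad x(t)=\pi^2 .
\end{equation}
All hypotheses of Theorem 1 of KK hold, with $x^*=\pi^1$. Yet $u=0$ gives
$x(s)=\pi^2$ for all $s$ and all $\delta$.

Let $u^j$ be the pure stationary control under which agents in column $j$ stay
and all others switch to $j$. Under $u^j$, or under $u=0$, equation \eqref{fw} is
a polynomial system which does not involve $g$. It conserves total mass, and on
the simplex $\dot x_{ij}\ge0$ wherever $x_{ij}=0$. So it has a unique solution,
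which stays in the simplex. The linear equation \eqref{bw} then determines $g$
uniquely.

Consider a law under $u^j$, in any environment. Its mass outside column $j$
satisfies $\dot\rho=-\lambda\rho$. Applying Lemma \ref{mix} on the second half of
$[s,\sigma]$, and using $\gamma\le\lambda$, we get
\begin{equation}\label{law}
|p(\sigma)-\pi^j|\le3e^{-\gamma(\sigma-s)/2}+c\delta^2/\gamma .
\end{equation}
It follows that
\[
|(p(\sigma),r(x))-\bar w_j|
\le3|\tilde w|e^{-\gamma(\sigma-s)/2}+c\delta^2(1+|\tilde w|/\gamma).
\]
Insert this in \eqref{pay}, with $p(s)$ the unit mass at $(i,k)$. Such an agent
pays the fee $f_{kj}$ at most once, and no other fee. With the notation
\[
\varphi(s)=\int_s^Te^{-\delta(\sigma-s)}d\sigma=\frac{1-e^{-\delta(T-s)}}{\delta},
\qquad K_0=c+\frac{(6+c)|\tilde w|}{\gamma},
\]
the payoff of $u^j$ therefore satisfies
\begin{equation}\label{val}
|g_{ik}(s)-\bar w_j\varphi(s)|\le K_0+f_{kj}+e^{-\delta(T-s)}\|g(T)\| .
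\end{equation}
Put $K=K_0+\|g(T)\|$. An agent who starts in column $j$ and never switches is
following $u^j$. So, in any environment, the payoff $G$ of the control $u=0$
satisfies
\begin{equation}\label{frozen}
|G_{ij}(s)-\bar w_j\varphi(s)|\le K .
\end{equation}

Now let everybody use $u^b$. Then \eqref{law} with $p=x$ is the turnpike estimate
for the distribution, and \eqref{val} is the one for the payoffs. The term
$\bar w_b\varphi$ is common to all states, so $|\Gamma_{ijk}|\le2K+3F$, and the
defect is at most twice this bound. Finally, since $\bar w_j\le\bar w_b$,
\eqref{val} and \eqref{frozen} show that an agent who adopts $u^j$ or $0$ instead
gains at most $2(K+F)$. This completes the proof of the corrected theorem.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, $\lambda>0$ and
$0<\delta\le1$. For every $T>t$, every initial distribution $x(t)$ and every
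terminal payoff $g(T)$, system \eqref{fw}, \eqref{bw} with the stationary control
$u^b$ has a unique solution. For all $s\in[t,T]$ and all states $(i,k)$,
\begin{align*}
|x(s)-x^*|&\le3e^{-\gamma(s-t)/2}+c\delta^2/\gamma,\\
|g_{ik}(s)-g^*|&\le K_0+F+e^{-\delta(T-s)}\bigl(|g^*|+\|g(T)\|\bigr).
\end{align*}
The defect is at most $4K+6F$, and a deviation to $0$ or to any $u^j$ gains at
most $2(K+F)$. In particular, if $g(T)$ is independent of $\delta$, the solution
is consistent in the main order at every state.
\end{theorem}

For fixed $g(T)$, then, $x(s)=x^*+O(\delta^2)$ from time
$t+(4/\gamma)\log(1/\delta)$ up to $T$, and $g_{ik}(s)=\bar w_b/\delta+O(1)$ up to
time $T-\delta^{-1}\log(1/\delta)$. The excluded intervals do not grow with the
horizon, and the bounds are uniform as $\lambda\to\infty$.

\begin{remark}
Consistency can fail for terminal payoffs of order $1/\delta$, even under all the
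hypotheses of KK. In example \eqref{ex}, raise the pressure rates of column $2$
to $2$, and take $g_1(T)=g_2(T)=(1,-1)/\delta$. Fix $\tau=T-s>0$ and let
$\delta\to0$. Under $u^b$, the columns $\delta g_1$ and $\delta g_2$ tend to
$e^{-2\tau}(1,-1)$ and $z(\tau)(1,-1)$, where $z'=-4z+\lambda(e^{-2\tau}-z)$ and
$z(0)=1$. Hence
\[
\delta\Gamma_{212}\to e^{-2\tau}-z(\tau)
=\frac{2}{2+\lambda}\bigl(e^{-2\tau}-e^{-(4+\lambda)\tau}\bigr)>0 .
\]
Putting $\lambda=0$ gives the corresponding formula for $u=0$. So the cone of KK
is not invariant, even in the main order. Their argument multiplies the two sides
of an inequality by different rates without knowing the signs of those sides.
\end{remark}

The same estimates settle the case $u=0$. Here the mass of each column is
conserved, and \eqref{frozen} gives
\[
\delta\Gamma_{ijk}(s)=(\bar w_k-\bar w_j)(1-e^{-\delta(T-s)})+O(\delta).
\]
The leading term is never positive for $j=b$. For $j\ne b$, $k=b$ and
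$T-s\ge1/\delta$, it exceeds $(\bar w_b-\bar w_j)/2$. Also, the controls $0$ and
$u^b$ act in the same way on agents who start in column $b$. This shows exactly
when the printed control works.

\begin{proposition}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, $g(T)$ is independent of
$\delta$, and $u=0$. If $x(t)$ is carried by column $b$, then $x$ and the payoffs
$g_{ib}$ are those of Theorem \ref{main}, and $\delta d_{ij}=O(\delta)$ at all
occupied states. Otherwise $x$ stays a fixed distance away from $x^*$, and
consistency in the main order fails in every occupied column $j\ne b$.
\end{proposition}

Consistency in the main order is a weak requirement: by \eqref{val}, every $u^j$
meets it. We therefore also examine exact solutions, for $m\ge2$, under one more
hypothesis.

\begin{assumption}\label{A3}
The switching fees satisfy $f_{jk}>2K$ for all $j\ne k$.
\end{assumption}

For existence we use Theorem 3.2 of \cite{A}. It states that a finite-state MFG
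on a finite horizon has a solution in mixed feedback controls, if the action set
is compact metric, the rates and payoffs are continuous, and the rates and
running payoff are Lipschitz in the distribution, uniformly in time and action.
It applies with actions $k\in B$, running payoff
$e^{-\delta s}(r_{ij}(x)-\lambda f_{jk})$ and terminal payoff
$e^{-\delta T}g(T)$.

Let $(x,g,u)$ be any exact solution, and let $G$ be the payoff of never switching
in the environment $x$. Set
\[
h_{ij}=G_{ij}-\bar w_j\varphi,\qquad
D_{ij}=\bar w_b\varphi+h_{ij}-g_{ij},\qquad
\hat f_{ijk}=f_{jk}+h_{ij}-h_{ik}.
\]
Subtracting a potential so as to make all costs non-negative is the dissipativity
device of turnpike theory; see the survey of \cite{TZ}. By \eqref{frozen} and
Assumption \ref{A3}, $0<\hat f_{ijk}<2F$ for $k\ne j$. We have $D(T)=0$,
$\delta\varphi-\dot\varphi=1$ and $-\Gamma_{ijk}=D_{ik}-D_{ij}+\hat f_{ijk}$.
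Subtracting the equation for $g$ from the one for $G$ gives
\[
\delta D_{ij}-\dot D_{ij}=(Q_j(x)^\top D_j)_i+\bar w_b-\bar w_j
+\lambda\min_{k\in B}(D_{ik}-D_{ij}+\hat f_{ijk}).
\]
Let $p$ be a law under any control $v$. The differentiation which gave
\eqref{pay} now gives
\begin{equation}\label{cost}
(p(s),D(s))\le\int_s^Te^{-\delta(\sigma-s)}\sum_{i,j}p_{ij}
\Bigl(\bar w_b-\bar w_j+\lambda\sum_{k\ne j}v_{ij\to ik}\hat f_{ijk}\Bigr)d\sigma,
\end{equation}
with equality for $v=u$. Taking $v=u$ shows that $D\ge0$. Taking $v=u^b$ then
shows that
\[
D_{ib}=0,\qquad D_{ij}\le M:=2F+\max_k(\bar w_b-\bar w_k)/\gamma .
\]
Therefore $\Gamma_{ibk}=-D_{ik}-\hat f_{ibk}<0$ for $k\ne b$, and $u$ vanishes on
column $b$ at almost all times. So the mass $\rho$ of $x$ outside this column is
non-increasing.

Put $\eta=\min_{j\ne b}(\bar w_b-\bar w_j)$ and $\ell=4M/\eta$, and suppose that
$\delta\ell\le\log2$. If $s+\ell\le T$, the equality in \eqref{cost} for $p=x$
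yields
\[
M\rho(s)\ge(x(s),D(s))\ge\tfrac12\eta\ell\,\rho(s+\ell)=2M\rho(s+\ell).
\]
Hence $\rho(s)\le2^{1-(s-t)/\ell}$, and Lemma \ref{mix} on the second half of
$[t,s]$ bounds $|x(s)-x^*|$.

Lastly, if $\rho(t)=0$, then $\rho\equiv0$ and $x$ solves \eqref{fw} with $u=0$.
This determines $x$, and the HJB equation, being Lipschitz in $g$, determines
$g$. Replacing $u$ in the empty columns by the choice of the smallest maximizing
index $k$ changes neither. We have established the following.

\begin{theorem}\label{exact}
Suppose that $m\ge2$, Assumptions \ref{A1}--\ref{A3} hold, and
$\delta\le\min(1,\ell^{-1}\log2)$. For every $T>t$ and every $x(t)$ there is an
exact solution, possibly with a mixed control. In every exact solution, nobody
leaves column $b$, and for all $s\in[t,T]$ and all states $(i,j)$,
\begin{align*}
|x(s)-x^*|&\le e^{-\gamma(s-t)/2}+4\cdot2^{-(s-t)/(2\ell)}+c\delta^2/\gamma,\\
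|g_{ij}(s)-g^*|&\le K+M+e^{-\delta(T-s)}|g^*| .
\end{align*}
If $x(t)$ is carried by column $b$, then $(x,g)$ is unique and the control can be
taken pure.
\end{theorem}

\begin{remark}
Assumption \ref{A3} cannot simply be dropped. In example \eqref{ex}, take instead
$w_{11}=6$, $w_{22}=4$, $w_{12}=w_{21}=0$ and $\lambda>1$, so that $b=1$ and
$\bar w_b=3$. An agent who chooses column $i$ whenever at level $i$ follows an
irreducible chain. Its stationary probabilities are $(1+\lambda)/(4+2\lambda)$ at
$(1,1)$ and $(2,2)$, and $1/(4+2\lambda)$ at the other two states. The average
income net of fees is $\theta=(5+4\lambda)/(2+\lambda)>3$. Every exact solution
thus has $g_{ij}\ge\theta\varphi-O(1)$, and $g^*=3/\delta$ is not its turnpike.
\end{remark}

\section{Discussion}\label{disc}

The turnpike theorem of KK fails for the control $u=0$ unless the whole
population already uses the best strategy. Once the remaining agents are sent to
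that strategy, it holds in the main order, under Assumptions \ref{A1} and
\ref{A2} and for terminal payoffs independent of $\delta$. Its proof consists of
Lemma \ref{mix}, applied once to the population and once to a single agent. Exact
optimality is a separate matter, because frequent cheap switching can earn more
than any fixed strategy. Large fees rule this out. We do not claim that the
threshold in Assumption \ref{A3} is sharp, nor that exact solutions are unique
for general initial distributions.

\end{document}
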